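# How Much Memory Does Gradient Correction Need? Tight Bounds for Stochastic Multi-objective Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The multi-gradient is a nonlinear function of the task gradients, so its mini-batch estimate is biased. Methods such as MoCo control this bias at a constant batch size by averaging over an increasingly long past. We determine how long that past must be.

Consider any algorithm whose steps depend on its last $N$ samples. Suppose that it must reach an $\epsilon$-Pareto stationary point without substantially increasing any objective on the way. For a fixed number of objectives, and up to logarithms, there are three regimes. Below $N=\epsilon^{-1}$, no number of iterations suffices. Between $\epsilon^{-1}$ and $\epsilon^{-2}$, the sample complexity is $\exp(\widetilde\Theta(1/(N\epsilon^2)))$. Above $\epsilon^{-2}$, it is polynomial. The lower bounds hold for convex problems in one dimension, and the upper bounds hold for nonconvex problems in every dimension.

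We also find the smallest possible bias of an $N$-sample multi-gradient, up to constants. Finally, we prove that a rule using only the current mini-batch Jacobian converges on all problems exactly when its mean is a preconditioned linear scalarization.

## 1 Introduction

Multi-objective optimization (MOO) trains one model against several criteria at once, as in multi-task supervised learning and reinforcement learning. We study the stochastic problem

$$
\min_{x\in\mathbb R^p}F(x):=\big(f_1(x),\dots,f_M(x)\big),\qquad f_m(x):=\mathbb E_\xi[f_m(x,\xi)],\quad M\ge2. \tag{1}
$$

Pareto stationarity alone is easy to obtain: stochastic gradient descent on any fixed weighted sum achieves it. That method, called linear scalarization, may improve one objective at the expense of another. The multiple gradient descent algorithm (MGDA) instead decreases every objective along its path (Fliege and Svaiter, 2000; Désidéri, 2012).

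With stochastic gradients, the MGDA direction is biased. Liu and Vicente (2021) control the bias by increasing the batch size. Fernando et al. (2022) asked whether growing batches can be avoided and introduced MoCo, which uses a moving average of past gradients. Later methods average the weights (Zhou et al., 2022) or learn them by double sampling (Chen et al., 2023; Xiao et al., 2023). In these analyses the batch stays fixed, but the memory grows as the target accuracy improves. This raises the converse question:

> *How many past samples must an algorithm remember in order to correct gradient bias and avoid conflicts between objectives?*

Counting the samples needed to estimate one gradient does not answer this question. The iterate accumulates information from the whole run, and independent samples give unbiased estimates of polynomials in the gradients. These effects do allow a memory much shorter than $\epsilon^{-2}$. We determine how much shorter, and at what cost.

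| Result | Window $N$ | Total samples | Protects every objective |
|---|---|---|---|
| Linear scalarization | $1$ | $O(\epsilon^{-4})$ | no |
| Large batches (Theorem 3(b)) | $\widetilde O(\epsilon^{-2})$ | $\widetilde O(\epsilon^{-4})$ | yes |
| Lower bound (Theorem 2) | $\epsilon^{-a}$, $a<1$ | no finite number suffices | required |
| Lower bound (Theorem 2) | $\epsilon^{-a}$, $1<a<2$ | $\exp(\Omega(\epsilon^{a-2}))$ | required |
| Algorithm 1 (Theorem 3(a)) | $\epsilon^{-a}$, $1<a<2$ | $\exp(\widetilde O(\epsilon^{a-2}))$ | yes |

*Table 1: Cost of reaching $\|d(x)\|\le\epsilon$ when each step depends on the last $N$ samples, as $\epsilon\to0$ with the other parameters fixed.*

**Our contributions.**

**C1) (The smallest possible bias).** Among all $N$-sample estimators with second moment at most $V\ge\mathrm{poly}(N)$, the optimal worst-case bias of the multi-gradient has order $(N\min\{N,\log V\})^{-1/4}$.

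**C2) (The trade-off between memory and samples).** We prove the lower and upper bounds in Table 1. The lower bounds allow randomized, time-varying and unbounded updates, tuned to the accuracy and horizon. They extend to exponentially fading memory. With many objectives, the critical window has order exactly $\epsilon^{-2}\log M$.

**C3) (A characterization of uncorrected methods).** For every fixed batch size, we identify all functions of the mini-batch Jacobian that converge to Pareto stationarity on every problem. In expectation, they are the preconditioned linear scalarizations.

**Organization.** Section 2 gives background, Section 3 states the results, Section 4 discusses earlier work, and Section 5 concludes. Proofs are in the appendices.

## 2 Background

Vector norms are Euclidean and matrix norms are Frobenius. The letters $c,C$ denote positive absolute constants, while $c_M,C_M$ may depend on $M$. None of these depends on $p$.

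### 2.1 Pareto stationarity and the multi-gradient

Let $\Delta^M$ be the probability simplex. For $G=(g_1,\dots,g_M)\in\mathbb R^{p\times M}$, the *multi-gradient* $d(G)$ is the point of least norm in $\{G\lambda:\lambda\in\Delta^M\}$. Its optimality condition gives

$$
\langle g_m,d(G)\rangle\ge\|d(G)\|^2,\qquad
\|G\lambda-d(G)\|^2\le\|G\lambda\|^2-\|d(G)\|^2 \tag{2}
$$

for all $m$ and all $\lambda\in\Delta^M$. Write $d(x):=d(\nabla F(x))$, where the columns of $\nabla F$ are the gradients. The point $x$ is *$\epsilon$-Pareto stationary* if $\|d(x)\|\le\epsilon$. MGDA moves along $-d(x)$.

### 2.2 The stochastic multi-gradient and its correction

The stochastic multi-gradient method (SMG) uses $d(\widehat G)$, where $\widehat G$ averages $N$ sampled Jacobians. The map $d$ is only $1/2$-Hölder continuous (Svaiter, 2018; Chen et al., 2023), which gives a bias bound of order $N^{-1/4}$.

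Apart from a projection, MoCo replaces the batch average by

$$
Y_{k+1}=(1-\beta)Y_k+\beta\,\nabla F(x_k,\xi_k).
$$

It moves along $-Y_k\lambda_k$, where $\lambda_k$ follows a regularized MGDA subproblem with step size $\gamma$ and regularization $\rho$. The fastest rate in Fernando et al. (2022) uses $K=\Theta(\epsilon^{-4})$ steps and $\beta=\Theta(K^{-1/2})$. The tracking variable therefore remembers about $\epsilon^{-2}$ samples.

## 3 Stochastic Multi-objective Optimization With Limited Memory

We first specify the problems and algorithms. We then treat the bias of one step, the complexity of a whole run, and methods without correction.

### 3.1 A general algorithmic framework

Let $\mathcal G$ be the set of $p\times M$ matrices whose columns have norm less than $1$.

**Assumption 1.** The sampled Jacobian $\nabla F(x,\xi)$ lies in $\mathcal G$ and has mean $\nabla F(x)$. Each $\nabla f_m$ is $L$-Lipschitz, and $f_m(x_0)-\inf f_m\le D$.

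The gradient bound is normalized to $1$. Throughout, $LD\ge1$ and $0<\epsilon\le1/16$.

At step $k$, an algorithm receives the input $z_k=(\nabla F(x_k,\xi_k),\omega_k)$, where $\xi_k$ is a fresh sample and $\omega_k$ is a fresh random seed. It sets

$$
x_{k+1}=x_k-A_k(z_k,z_{k-1},\dots,z_0). \tag{3}
$$

The measurable maps $A_k$ are arbitrary and may depend on all problem parameters and tolerances. The algorithm has **window $N$** if every $A_k$ depends only on the last $N$ inputs. Mini-batching is included, since steps may be zero while a batch is collected.

We say that an algorithm **$(\epsilon,\eta)$-succeeds in $K$ samples** if, on every problem satisfying Assumption 1, with probability at least $0.9$,

$$
\min_{k\le K}\|d(x_k)\|\le\epsilon
\qquad\text{and}\qquad
f_m(x_k)\le f_m(x_0)+\eta\quad\text{for all }m\text{ and }k\le K. \tag{4}
$$

The second condition is a weak form of conflict avoidance. Individual steps need not be descent steps, and their means need not approximate the MGDA direction.

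The next two lemmas describe which functions of a mean can be estimated from a short window. Call a real function of the inputs **$(n,\Lambda)$-local** if it is a finite sum of terms, each depending on at most $n$ inputs, whose sup norms add up to at most $\Lambda$. For $\Lambda\ge1$, put

$$
J(n,\Lambda):=\min\Big\{n,\sqrt{2n\log(8n\Lambda)}\Big\}.
$$

**Lemma 1.** *Suppose the inputs are i.i.d., each determined by a sign $\zeta\in\{-1,1\}$ of mean $t$ and an independent seed. If $Z$ is $(n,\Lambda)$-local, there is a real trigonometric polynomial $q$ of degree at most $J(n,\Lambda)$ such that*

$$
|\mathbb E_{t=\cos\theta}Z-q(\theta)|\le1/4\quad\text{for all real }\theta.
$$

**Lemma 2.** *Let $\varphi(y)=\int_{\|\theta\|\le\Omega}e^{i\langle\theta,y\rangle}\psi(\theta)\,d\theta$ be a real vector-valued function, and put $\Psi=\int\|\psi\|$. Suppose $n\ge8\Omega b$. There is an estimator $\widehat\varphi$ such that, for all i.i.d. vectors $X_1,\dots,X_n$ with $\|X_j\|\le b$,*

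$$
\|\widehat\varphi(X_1,\dots,X_n)\|\le\Psi e^{4\Omega^2b^2/n},
\qquad
\|\mathbb E\widehat\varphi-\varphi(\mathbb EX_1)\|\le\Psi e^{-0.4n}.
$$

Thus a window of length $n$ can resolve frequencies up to order $n$, but frequency $\Omega$ costs a factor $\exp(\Theta(\Omega^2/n))$ in magnitude.

### 3.2 The smallest possible multi-gradient bias

Consider randomized estimators $A(G_1,\dots,G_N)$, where the $G_j$ are i.i.d. with an unknown law $P$ on $\mathcal G$. Define

$$
\operatorname{bias}(N,V):=\inf_{A:\ \sup_P\mathbb E\|A\|^2\le V}\ \sup_P\big\|\mathbb EA-d(\mathbb EG_1)\big\|.
$$

When $V=\infty$, we require only that $A$ be integrable.

**Theorem 1.** *Let $p\ge2$ and $(2N)^{C_M}\le V\le\infty$. Then*

$$
c\,\big(N\min\{N,\log V\}\big)^{-1/4}
\le\operatorname{bias}(N,V)\le
C_M\big(N\min\{N,\log V\}\big)^{-1/4}.
$$

*The lower bound holds for all $V\ge2N$.*

With polynomial variance, no jackknife, extrapolation or multiple-sampling scheme improves on the order of the SMG bias by more than a factor $(\log N)^{1/4}$. With unlimited variance, the best order is $N^{-1/2}$.

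### 3.3 A tight complexity result

Theorem 1 concerns one particular direction. Our main lower bound applies whichever directions an algorithm uses.

**Theorem 2.** *Let $p\ge1$ and $\eta\le D/300$. Suppose an algorithm with window $N$ $(\epsilon,\eta)$-succeeds in $K$ samples. Then:*

*(a) $N\min\{N,\log(2K)\}\ge c\,\epsilon^{-2}$.*

*(b) If $N\le c\,\epsilon^{-2}\log M$, then $\log(2K)\ge c\,M^{1/5}$.*

*Both conclusions hold even if success is required only for convex objectives that depend on one coordinate.*

Part (a) excludes windows below order $1/\epsilon$ for every $K$. For longer windows, it gives $2K\ge\exp(c/(N\epsilon^2))$. The following method nearly attains both bounds.

---

**Algorithm 1: Debiased weighting by random projection**

*Input:* a window $N$, a clipping level $b$ and a step size $\alpha$.

Let $\Phi$ be the indicator of $[\epsilon/2,5]^M$ convolved with $\mathcal N(0,(\epsilon/b)^2I)$. Let $\varphi$ be $\nabla\Phi$ with all frequencies of norm above $b^2/\epsilon$ removed. Repeat:

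1. Sample $G_1,\dots,G_N$ at the current point $x$, and draw $u\sim\mathcal N(0,I_p)$.
2. For $j<N$, obtain $X_j$ by clipping each coordinate of $G_j^\top u$ to $[-b,b]$.
3. Compute the weights $\widehat w=\widehat\varphi(X_1,\dots,X_{N-1})$ from Lemma 2.
4. Set $x\leftarrow x-\alpha G_N\widehat w$.

---

**Theorem 3.** *(a) Let $0<\eta\le D$ and $\ell=\log(2LD^2/(\eta\epsilon))$. If $N\ge C_M\ell^{3/2}/\epsilon$, then Algorithm 1, with suitable parameters and window at most $N$, $(\epsilon,\eta)$-succeeds with*

$$
\log K\le C_M\Big(\ell+\frac{\ell^3}{N\epsilon^2}\Big).
$$

*(b) A thresholded version of SMG with window $N=\lceil C\epsilon^{-2}\log(MLD/\epsilon)\rceil$ $(\epsilon,0)$-succeeds with $K\le CNLD/\epsilon^2$.*

Part (b) is the standard large-batch argument, included to complete the comparison.

**Remark 1 (Many objectives).** Suppose $M$ is at least a fixed positive power of $LD/\epsilon$. By Theorems 2(b) and 3(b), the shortest window permitting polynomial sample complexity is $\Theta(\epsilon^{-2}\log M)$. Here there is no logarithmic gap.

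Moving averages have no finite window, but the lower bound still applies to them. Say that an algorithm has **forgetting time $T\ge1$ with prefactor $H$** if, for every $N$, there are maps $A_k^{(N)}$ of the last $N$ inputs such that

$$
\mathbb E\|A_k-A_k^{(N)}\|\le He^{-N/T}
$$

for all $k$, whenever the sampled Jacobians are i.i.d. from a law on $\mathcal G$.

**Corollary 1.** *If such an algorithm $(\epsilon,\eta)$-succeeds in $K$ samples with $\eta\le D/300$, then*

$$
T\,\log^2\!\big(2K(1+H\epsilon/D)\big)\ge c\,\epsilon^{-2}.
$$

**Remark 2 (Comparison with MoCo).** To obtain $A_k^{(N)}$, restart the auxiliary variables $N$ steps before step $k$. For MoCo with $\rho>0$ and $\gamma(M+\rho)\le1$, both auxiliary updates are contractions, so $T=O(1/\beta+1/(\gamma\rho))$. For the variant with exact MGDA weights analyzed by Chen (2026), Hölder continuity gives $T=O(1/\beta)$.

Corollary 1 shows that no successful method with polynomial $K$ and $H$ can forget faster than the tracking time $\epsilon^{-2}$ of Section 2.2, up to a squared logarithm. The same holds for methods that re-evaluate a remembered sample at an earlier iterate. In the region used by our proof, this returns the same Jacobian.

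### 3.4 Convergence without correction

For the usual mini-batch methods, we can drop conflict avoidance and still obtain a complete characterization. Fix a batch size $B$, let $\widehat G_k$ average $B$ independent sampled Jacobians at $x_k$, and consider

$$
x_{k+1}=x_k-\alpha_kA(\widehat G_k,\omega_k). \tag{5}
$$

Here $A$ is any bounded measurable map, and the step sizes are deterministic and nonnegative. Put $\bar A(G)=\mathbb E_\omega A(G,\omega)$.

**Theorem 4.** *Exactly one of the following holds.*

*(i) There are $w\in\Delta^M$ and $S\in\mathbb R^{p\times p}$ with $S+S^\top\succ0$ such that $\bar A(G)=SGw$ on $\mathcal G$. In this case $\|d(x_k)\|\to0$ almost surely under Assumption 1, whenever $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$.*

*(ii) For every $\delta>0$, there is a convex problem, satisfying Assumption 1 for some $L$ and $D$, such that for every schedule with $\sum\alpha_k^2\le1$,*

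$$
\mathbb P\big(\|d(x_k)\|=\|d(x_0)\|>0\text{ for all }k\big)\ge1-\delta.
$$

**Remark 3 (Existing rules).** SMG, PCGrad (Yu et al., 2020) and CAGrad with parameter in $(0,1)$ (Liu et al., 2021) have nonlinear means. They therefore fall under (ii) at every batch size. Default GradDrop (Chen et al., 2020) has mean $\sum_mg_m$ and falls under (i).

## 4 Related work

**Stochastic MOO.** After MoCo, Chen et al. (2023), Xiao et al. (2023), Zhang et al. (2024), and Huang and Chen (2026) bounded both stationarity and distance to the MGDA direction. Chen (2026) obtained single-objective rates for SMG with growing batches and for variants of MoCo. Chayti et al. (2026) apply momentum to the combined gradient to avoid separate task buffers. These works analyze particular methods. Sampaio (2025) proves deterministic oracle lower bounds for Pareto stationarity. We know of no earlier trade-off between memory length and sample complexity for conflict avoidance.

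**Gradient aggregation.** The closest predecessor of Theorem 4 is Zhou et al. (2022), who give stochastic counterexamples for MGDA, PCGrad and CAGrad. Hu et al. (2026) give general sufficient conditions for convergence of aggregation rules. Boudou et al. (2026) show that only positively affine aggregation always preserves monotonicity of gradient operators. Theorem 4 characterizes stochastic convergence itself. It also bears on the empirical case for scalarization made by Kurin et al. (2022).

**Estimation and approximation.** Approximation followed by unbiased estimation goes back to Lepski et al. (1999). An effective sample size of $N\log N$ also appears in Jiao et al. (2015) and Wu and Yang (2016). Lemma 1 extends a coin probability to complex values, as in Nacu and Peres (2005). Lemma 2 truncates the Poisson estimator (see Beskos et al., 2006).

Theorem 2(b) uses symmetrization and Markov's inequality in the manner of Nisan and Szegedy (1994), and is related to noisy population recovery (Polyanskiy et al., 2017). Lemma 4 adapts the classical arguments of Hoffmann-Jørgensen and Ottaviani. Hellman and Cover (1970) study a different memory restriction, on the number of states of a test.

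## 5 Conclusions

Conflict avoidance at accuracy $\epsilon$ with polynomially many samples requires a memory of about $\epsilon^{-2}$ samples. Gradient tracking and large batches are two ways of providing it. Windows down to about $\epsilon^{-1}$ work at exponential cost, and shorter windows do not work at all.

The results have three limitations. First, model (3) excludes updates that read $x_k$, loss values or a persistent random seed. Second, condition (4) constrains the whole path, and we do not know whether the lower bound survives when only the final point is constrained. Third, Theorems 2(a) and 3(a) differ by logarithmic factors, including in the exponent. Algorithm 1 serves to establish tightness and is not proposed for practical training.

## A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** For $t=\cos\theta$, the two signs have probabilities $\cos^2(\theta/2)$ and $\sin^2(\theta/2)$. After averaging over the seeds, $\phi(\theta):=\mathbb E_{\cos\theta}Z$ is a trigonometric polynomial of degree at most $n$. For complex $\theta$ with imaginary part $y$,

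$$
|\cos(\theta/2)|^2+|\sin(\theta/2)|^2=\cosh y\le e^{y^2/2}.
$$

Summing over the sign patterns in each term of $Z$ gives $|\phi(\theta)|\le\Lambda e^{ny^2/2}$.

Shift the contour defining the $j$th Fourier coefficient by $|j|/n$ in the appropriate imaginary direction. This bounds that coefficient by $\Lambda e^{-j^2/(2n)}$. Let $q$ retain the frequencies $|j|\le J:=J(n,\Lambda)$. If $J=n$, nothing is discarded. Otherwise the discarded coefficients have total modulus at most $2n\Lambda e^{-J^2/(2n)}=1/4$. ∎

**Proof of Lemma 2.** Put $\nu=n/8$ and $\pi_j=e^{-\nu}\nu^j/j!$. Define

$$
\widehat\varphi=\operatorname{Re}\int_{\|\theta\|\le\Omega}\psi(\theta)\sum_{j=0}^n\pi_j\prod_{l=1}^j\Big(1+\frac{i\langle\theta,X_l\rangle}{\nu}\Big)\,d\theta .
$$

Each factor has modulus at most $a=(1+\Omega^2b^2/\nu^2)^{1/2}\le\sqrt2$. The sum therefore has modulus at most $e^{\nu(a-1)}\le e^{4\Omega^2b^2/n}$.

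With $\mu=\mathbb EX_1$, the expectation of the sum is a truncation of

$$
\sum_{j\ge0}\pi_j\big(1+i\langle\theta,\mu\rangle/\nu\big)^j=e^{i\langle\theta,\mu\rangle}.
$$

The omitted terms have total modulus at most

$$
\sum_{j>n}\pi_ja^j\le2^{-n}e^{\nu(2a-1)}\le2^{-n}e^{n/4}\le e^{-0.4n}.
$$

Integrating against $\|\psi\|$ proves both bounds. ∎

Below we use two classical polynomial inequalities:

- **Bernstein:** a trigonometric polynomial of degree at most $J$ satisfies $\|q'\|_\infty\le J\|q\|_\infty$.
- **Markov:** on an interval of length $a$, an algebraic polynomial of degree at most $J$ satisfies $\|q'\|_\infty\le2J^2\|q\|_\infty/a$.

## B Proof of Theorem 1

**Lower bound.** Set $\delta=c_0(N\min\{N,\log V\})^{-1/4}$, where $c_0$ is a small absolute constant. In particular, $\delta\le1/8$. Let $\zeta$ be a sign of mean $t$. Take the first two sampled gradients to be

$$
(1/2\pm\zeta/4)e_1\pm\delta e_2,
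$$

and let any other columns copy the first. These matrices lie in $\mathcal G$.

The convex hull of the mean gradients is $\{(1/2+st/4)e_1+s\delta e_2:|s|\le1\}$. The norm is minimized by clipping

$$
s=-\frac{t/8}{t^2/16+\delta^2}
$$

to $[-1,1]$. Hence the second coordinate of the multi-gradient always has modulus at most $\delta$. It equals $-\delta\operatorname{sign}(t)$ when $16\delta^2\le|t|\le1$.

Suppose an admissible estimator $A$ has bias at most $\delta/8$. We construct a trigonometric polynomial $q$ that is within $1/2$ of the second coordinate of the multi-gradient divided by $\delta$, at $t=\cos\theta$.

If $\log V\ge N$, take $q=\mathbb E\langle A,e_2\rangle/\delta$. Its degree is at most $J=N$.

If $\log V<N$, replace $A$ by zero when $\|A\|>8V/\delta$. This changes its mean by at most $\delta/8$. Its second coordinate divided by $\delta$ is then $(N,8V/\delta^2)$-local, so Lemma 1 supplies $q$. Since $\delta\ge c_0/\sqrt N$ and $V\ge2N$, its degree is at most

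$$
J=C\sqrt{(1+\log(1/c_0))\,N\log V}.
$$

In both cases $\|q\|_\infty\le3/2$. At the two angles in $[0,\pi]$ with $\cos\theta=\pm16\delta^2$, the values of $q$ differ by at least $1$. These angles are at most $64\delta^2$ apart. Bernstein's inequality gives $1\le96\delta^2J$, which is false for small $c_0$.

**Upper bound.** Let $G=\mathbb EG_1$, $Q=G^\top G$ and

$$
\Omega=c_M\sqrt{N\min\{N,\log V\}},
$$

with $c_M$ small. If $\Omega<1$, the zero estimator suffices. Assume $\Omega\ge1$, so that $N\ge3$.

For each real $M\times M$ matrix $Q'$, measurably choose a minimizer $\lambda(Q')$ of $\lambda^\top Q'\lambda$ over $\Delta^M$. For any matrix $E$, this choice and (2) give

$$
\|G\lambda(Q-E)-d(G)\|^2\le2\|E\|. \tag{6}
$$

Fix a Schwartz probability density on $\mathbb R^{M\times M}$ whose Fourier transform is supported in the unit ball. One example is the normalized squared modulus of the Fourier transform of a smooth bump supported in the ball of radius $1/2$. Let $\Omega E$ have this density, and define

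$$
\varphi(Q')=\mathbb E\big[\lambda(Q'-E)\,\mathbf 1\{\|Q'-E\|\le2M\}\big].
$$

We have $\|Q\|\le M$ and $\mathbb E\|E\|\le C_M/\Omega$. Using (6), and bounding the probability of $\|E\|>M$ by $C_M/\Omega$, we obtain

$$
\|G\varphi(Q)-d(G)\|\le C_M\Omega^{-1/2}.
$$

The function $\varphi$ is the convolution of a bounded, compactly supported function with the density of $E$. It therefore has the form in Lemma 2, with $\Psi\le C_M\Omega^{M^2}$.

Let $n=\lfloor(N-1)/2\rfloor\ge N/4$ and $X_j=G_{2j-1}^\top G_{2j}$ for $j\le n$. These matrices are i.i.d., have mean $Q$, and have norm at most $M$. For small $c_M$, we have $n\ge8\Omega M$ and $4\Omega^2M^2/n\le\frac14\log V$.

Output $A=G_N\widehat\varphi(X_1,\dots,X_n)$. By Lemma 2,

$$
\|A\|^2\le C_MN^{2M^2}V^{1/2}\le V.
$$

Since $G_N$ is independent of the $X_j$, the bias is at most

$$
C_M\Omega^{-1/2}+C_MN^{M^2}e^{-N/10}\le C_M\Omega^{-1/2}.\qquad∎
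$$

## C Proof of Theorem 2

We construct problems on which a successful algorithm must stay near its starting point, and one on which it must travel far. We then show that a short window cannot produce both behaviors.

### C.1 The hard problems

All objectives depend only on the first coordinate, which we denote by $x$. Take $x_0=0$.

Let $h(0)=0$. Let $h'$ equal $0$ below $-3D/2$, equal $1$ above $-D/2$, and be linear in between. Then $h$ is convex, $h'$ is $1/D$-Lipschitz, and $\inf h=-D$.

Given random slopes $\xi=(\xi_1,\dots,\xi_M)$ with means $\mu_m$, define

$$
f_m(x,\xi)=h(\mu_mx)+(\xi_m-\mu_m)x. \tag{7}
$$

Assumption 1 holds if $|\xi_m|+|\mu_m|<1$ for all $m$. In the *linear region*, where $\mu_mx\ge-D/2$ for all $m$, the sampled gradients are exactly the $\xi_m$.

**Family I.** Let $\zeta$ be a sign of mean $t$. Set $\xi_1=2\epsilon+\zeta/4$ and $\xi_2=2\epsilon-\zeta/4$, and let the other slopes copy $\xi_1$. Call the law *active* if $t=0$, and *quiet* if $16\epsilon\le|t|\le1$.

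**Family II.** Set $\xi_1=2\epsilon$. For $m\ge2$, let the $\xi_m\in\{-1/2,1/2\}$ be independent with means $2\epsilon(-1)^{s_m}$, where $s\in\{0,1\}^{M-1}$. Call the law *active* if $s=0$, and *quiet* otherwise.

Write $\mathbb P_0$ and $\mathbb E_0$ for probability and expectation under the active law. Define the *free run* by feeding the algorithm the i.i.d. slopes regardless of its position. It agrees with the actual run up to and including the first iterate outside the linear region.

Under a quiet law, the mean slopes include both signs. Their magnitudes are at least $2\epsilon$ and differ by a factor of at most $3$. Thus $f_m(x)\le\eta$ for all $m$ implies $|x|\le\eta/(2\epsilon)$ and $\mu_mx\ge-3\eta\ge-D/2$. Put $r=D/(300\epsilon)$. Success implies that the free run satisfies

$$
\mathbb P\Big(\max_{k\le K}|x_k|\le r/2\Big)\ge0.9\quad\text{under every quiet law}. \tag{8}
$$

Under the active law, $\|d(x)\|=2\epsilon$ throughout the linear region $x\ge-D/(4\epsilon)=-75r$. A successful run must leave this region, so the free run satisfies

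$$
\mathbb P_0\Big(\max_{k\le K}|x_k|>75r\Big)\ge0.9. \tag{9}
$$

### C.2 Transferring expectations

**Lemma 3.** *Let $Z$ be $(n,\Lambda)$-local, with $\Lambda\ge1$ and $|\mathbb EZ|\le1$ under every quiet law. Then $|\mathbb E_0Z|\le2$ in either of these cases:*

*(a) Family I, with $\epsilon J(n,\Lambda)\le1/128$.*

*(b) Family II, with $640n\epsilon^2\le\log M$ and $\lceil\log_2(16\Lambda)\rceil\le M^{1/5}/10$.*

*Proof.* (a) Take $q$ from Lemma 1. We have $|q(\theta)|\le5/4$ when $|\cos\theta|\ge16\epsilon$, and every angle is within $32\epsilon$ of such an angle. Bernstein's inequality gives

$$
\|q\|_\infty\le\tfrac54+32\epsilon J\|q\|_\infty\le\tfrac54+\tfrac14\|q\|_\infty.
$$

Hence $|\mathbb E_0Z|\le5/3+1/4<2$.

(b) Draw the $s_m$ independently from $\operatorname{Bernoulli}(y)$, and let $\phi(y)$ be the resulting expectation of $Z$. This is a polynomial with $\phi(0)=\mathbb E_0Z$.

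Consider one term $Z'$ of $Z$. Let $R_m$ be the likelihood ratio of $s_m=1$ against $s_m=0$ for the inputs used by that term. Under $\mathbb P_0$, the $R_m$ are independent, have mean $1$, and satisfy

$$
\mathbb E_0R_m^2\le\Big(1+\frac{64\epsilon^2}{1-16\epsilon^2}\Big)^n\le e^{128n\epsilon^2}\le M^{1/5}.
$$

The contribution of $Z'$ to $\phi(y)$ is

$$
\mathbb E_0\Big[Z'\prod_{m\ge2}\big(1+y(R_m-1)\big)\Big].
$$

For complex $|y|\le R:=M^{-3/5}$, the Cauchy–Schwarz inequality therefore gives

$$
|\phi(y)|\le\Lambda(1+R^2M^{1/5})^{M/2}\le2\Lambda.
$$

By Cauchy's estimates, the Taylor polynomial $q$ of degree $J=\lceil\log_2(16\Lambda)\rceil$ is within $1/8$ of $\phi$ on $[0,R/2]$.

Put $y_0=3/(M-1)$. For $y_0\le y\le1$, the probability of $s=0$ is at most $e^{-3}<1/20$. Consequently $|\phi(y)|\le1+|\phi(0)|/20$.

The hypothesis on $J$ gives $4J^2y_0/R\le1/4$, and in particular $y_0\le R/2$. Markov's inequality on $[0,R/2]$ now gives

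$$
\|q\|_\infty\le\tfrac98+\tfrac1{20}|\phi(0)|+\tfrac14\|q\|_\infty.
$$

Together with $|\phi(0)|\le\|q\|_\infty+1/8$, this yields $|\phi(0)|<2$. ∎

### C.3 Transferring confinement of the path

The event that the whole path stays near zero is not local. We control it using local functions.

**Lemma 4.** *Suppose the implication in Lemma 3 holds for all $(4N,4K^2)$-local functions. If the free run of an algorithm with window $N$ satisfies $\mathbb P(\max_{k\le K}|x_k|\le r)\ge7/8$ under every quiet law, then*

$$
\mathbb P_0\Big(\max_{k\le K}|x_k|\le72r\Big)\ge0.26.
$$

*Proof.* Divide the $K$ steps into blocks of length $N$, with the last block possibly shorter. Let $E_j$ be the event that, at some point during block $j$, the displacement from the start of that block has modulus above $2r$. Let $W_j$ be the total displacement in block $j$ if $E_j$ does not occur, and zero otherwise. Put $W_j=0$ after the last block.

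Then $|W_j|\le2r$, and both $E_j$ and $W_j$ depend only on the inputs in blocks $j-1$ and $j$. Write $S_j=\sum_{i\le j}W_i$ and $S^*=\max_j|S_j|$.

**Large blocks.** Under a quiet law, $\mathbb P(\bigcup_jE_j)\le1/8$. Events whose indices have the same parity are independent. Applying $1-a\le e^{-a}$ to each parity class gives

$$
\sum_j\mathbb P(E_j)\le2\log(8/7)<0.27.
$$

The function $\sum_j\mathbf 1_{E_j}/0.27$ is $(2N,4K)$-local. Hence

$$
\mathbb P_0\Big(\bigcup_jE_j\Big)\le0.54. \tag{10}
$$

**Second moments.** Fix a quiet law. When the path stays in $[-r,r]$, each $S_j$ is its position at the end of block $j$. Therefore, for every $i$,

$$
\mathbb P\Big(\max_{j\ge i}|S_j-S_i|>2r\Big)\le1/8.
$$

For $u\ge0$, let $\tau$ be the first index with $|S_\tau|>u$. The event $\{\tau=i\}$ depends only on blocks up to $i$, and on this event $|S_i|$ and $|S_{i+1}|$ are at most $u+4r$. The increments $W_{i+2},W_{i+3},\dots$ are independent of this event. Summing over $i$ gives

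$$
\mathbb P(S^*>u+6r)\le\tfrac18\mathbb P(S^*>u).
$$

It follows that

$$
\mathbb E(S^*)^2\le36r^2\sum_{l\ge0}(2l+1)8^{-l}\le64r^2.
$$

Expanding the square shows that $S_j^2/(64r^2)$ is $(4N,K^2)$-local. Thus

$$
\mathbb E_0S_j^2\le128r^2\quad\text{for every }j. \tag{11}
$$

**The maximum under the active law.** Let $S_{\rm end}$ be the final sum. By (11), $\mathbb E_0(S_{\rm end}-S_{i+1})^2\le512r^2$. Hence $|S_{\rm end}-S_{i+1}|\le32r$ with probability at least $1/2$.

Define $\tau$ using $u=70r$. On $\{\tau=i\}$ we have $|S_{i+1}|>68r$. The same independence as before gives

$$
\mathbb P_0(S^*>70r)\le2\,\mathbb P_0(|S_{\rm end}|>36r)\le\frac{256}{36^2}<0.2.
$$

Outside this event and the event in (10), the entire path stays in $[-72r,72r]$. ∎

### C.4 Completing the proof

We may assume $N\le K$. By (8) and (9), the conclusion of Lemma 4 is false although its confinement hypothesis holds. The conditions of Lemma 3 must therefore fail for $n=4N$ and $\Lambda=4K^2$.

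For Family I, this gives

$$
\min\Big\{4N,\sqrt{8N\log(128K^3)}\Big\}>\frac1{128\epsilon},
$$

which proves (a). For Family II, the condition $2560N\epsilon^2\le\log M$ forces $\lceil\log_2(64K^2)\rceil>M^{1/5}/10$. This proves (b). ∎

**Proof of Corollary 1.** Statements (8) and (9) did not use a bound on the window. Choose

$$
N=\big\lceil T\log(2+200KH/r)\big\rceil.
$$

With common inputs, the expected maximum distance between the free runs of $(A_k)$ and $(A_k^{(N)})$ is at most $KHe^{-N/T}\le r/200$. The runs therefore stay within $r/2$ of each other with probability at least $0.99$.

Under each quiet law, the truncated run stays in $[-r,r]$ with probability at least $0.89$. Under the active law, it leaves $[-72r,72r]$ with probability at least $0.89$. The argument above gives $N\log(2K)\ge c\epsilon^{-2}$. Substituting $N$ and $r$ proves the claim. ∎

## D Proof of Theorem 3

### D.1 Part (a)

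Take $b=C_M\sqrt\ell$ with a sufficiently large constant, and put $s=\epsilon/b$ and $\Omega=b/s$. The hypothesis on $N$ lets us assume $N-1\ge8\sqrt M\,b^3/\epsilon$. By shortening the window if necessary, we may also assume $N\le C_M\ell^3/\epsilon^2$.

**The ideal weights.** Fix $G=\nabla F(x)$. Let $a=G^\top u$ and $w=\mathbb E\nabla\Phi(a)$. Gaussian integration by parts gives

$$
\langle g_m,Gw\rangle=\mathbb E[a_m\Phi(a)]. \tag{12}
$$

We have $\Phi\ge0$. If some $a_m\le0$, then $\Phi(a)\le e^{-b^2/8}$. On $[\epsilon,4]^M$, we have $\Phi\ge1-2Me^{-b^2/8}\ge1/2$.

Suppose $\|d(G)\|\ge\epsilon$, and let $v=d(G)/\|d(G)\|$. By (2), $\langle g_m,v\rangle\in[\epsilon,1]$ for all $m$. Consider the event that $\langle u,v\rangle\in[2,3]$ and that the projection of $u$ onto $\operatorname{span}(g_1,\dots,g_M)\cap v^\perp$ has norm at most $\epsilon$.

This subspace has dimension at most $M-1$, so the event has probability at least $c_M\epsilon^{M-1}$. On the event, $a\in[\epsilon,4]^M$. Since $\mathbb E|a_m|\le1$, equation (12) yields, for every $G$,

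$$
\langle g_m,Gw\rangle\ge\kappa\,\mathbf 1\{\|d(G)\|\ge\epsilon\}-e^{-b^2/8},
\qquad \kappa:=c_M\epsilon^M. \tag{13}
$$

**Estimating the weights.** There are three sources of error.

1. *Clipping.* Given $G_1$, each coordinate of $G_1^\top u$ is Gaussian with variance at most $1$. Hence $\mathbb E\|\mathbb E[X_1\mid u]-a\|\le C_Me^{-b^2/2}$. The Lipschitz constant of $\nabla\Phi$ is at most $C_Ms^{-2}$.
2. *Removing high frequencies.* The Fourier density of $\nabla\Phi$ has norm at most $C_M\|\theta\|e^{-s^2\|\theta\|^2/2}$. Its total mass is at most $C_Ms^{-M-1}$. Its mass outside radius $\Omega$ is at most $C_Ms^{-M-1}e^{-b^2/4}$.
3. *Truncating the Poisson sum.* Given $u$, the $X_j$ are i.i.d. and have norm at most $b\sqrt M$. Lemma 2 applies with $n=N-1$, and its bias is at most $C_Ms^{-M-1}e^{-b^2/8}$.

Let $U=G_N\widehat w$. Since $G_N$ is independent of $\widehat w$, these estimates and (13) give

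$$
\langle g_m,\mathbb EU\rangle\ge\kappa\,\mathbf 1\{\|d(G)\|\ge\epsilon\}-\tau,
\qquad
\tau:=C_Ms^{-M-1}e^{-b^2/8}\le\frac{\kappa\eta}{100D}. \tag{14}
$$

The last inequality follows from the choice of $b$. Lemma 2 also gives $\|U\|\le\Lambda$ for a constant $\Lambda\ge1$ with

$$
\log\Lambda\le C_M\Big(\ell+\frac{\ell^3}{N\epsilon^2}\Big).
$$

**Descent.** Put $t_*=4D/\kappa$. Run

$$
I=\Big\lceil t_*^2\Lambda^2\max\{160M/\eta^2,\ 2L/\eta\}\Big\rceil
$$

rounds with $\alpha=t_*/I$, and index the iterates by rounds. For each $m$, the process

$$
\mathcal M_{j,m}=\alpha\sum_{i<j}\big\langle\nabla f_m(x_i),\ U_i-\mathbb E[U_i\mid x_i]\big\rangle
$$

is a martingale with final variance at most $\alpha t_*\Lambda^2\le\eta^2/(160M)$. By Kolmogorov's inequality and a union bound, $\max_{j,m}|\mathcal M_{j,m}|\le\eta/4$ with probability at least $0.9$.

Let $n_j$ count the rounds $i<j$ with $\|d(x_i)\|\ge\epsilon$. On the preceding event, smoothness and (14) give

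$$
f_m(x_j)-f_m(x_0)
\le-\alpha\kappa n_j+t_*\tau+\tfrac12L\alpha t_*\Lambda^2+\tfrac\eta4
\le-\alpha\kappa n_j+\eta.
$$

This proves the second condition in (4). If no iterate were $\epsilon$-Pareto stationary, then $n_I=I$, and each objective would decrease by at least $4D-\eta>D$. This contradicts Assumption 1. Finally, $K=NI$ satisfies the stated bound. ∎

### D.2 Part (b)

Run $I=\lfloor32LD/\epsilon^2\rfloor+1$ rounds. In each round, compute $\widehat d=d(\widehat G)$ from $N$ samples. Move by $-\widehat d/(2L)$ if $\|\widehat d\|\ge\epsilon/2$, and otherwise stay in place.

The average of $N$ independent, centered Euclidean vectors of norm at most $2$ exceeds $a$ in norm with probability at most $2e^{-Na^2/8}$ (Pinelis, 1994). Thus, with probability at least $0.9$, every column of every $\widehat G$ has error at most $\epsilon/4$.

On this event, (2) gives $\langle\nabla f_m,\widehat d\rangle\ge\|\widehat d\|^2/2$ whenever a move is made. Each move decreases every objective by at least $\|\widehat d\|^2/(8L)\ge\epsilon^2/(32L)$. Some round therefore makes no move. In that round, $\|d(x)\|\le\|\widehat d\|+\epsilon/4<\epsilon$. ∎

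## E Proof of Theorem 4

For a finitely supported law $P$ on $\mathcal G$, let $G_P=(g_1,\dots,g_M)$ be its mean. Let $v(P)=\mathbb E\bar A(\widehat G)$, where $\widehat G$ averages $B$ samples from $P$.

Call $P$ *bad* if all three of the following hold:

- $d(G_P)\ne0$.
- $\langle g_m,v(P)\rangle\le0$ for all $m$.
- Every atom $(\xi_1,\dots,\xi_M)$ satisfies $\|\xi_m\|+\|g_m\|<1$ for all $m$.

**A bad law gives (ii).** Take $x_0=0$, $\xi\sim P$, and

$$
f_m(x,\xi)=h(\langle g_m,x\rangle)+\langle\xi_m-g_m,x\rangle,
$$

with $h$ as in Appendix C.1. This problem is convex and satisfies Assumption 1.

In the free run, each $\langle g_m,x_k\rangle$ has nonnegative drift. Its martingale part has variance at most $\sup\|A\|^2$, because $\sum\alpha_k^2\le1$. Choose $D$ large. By Kolmogorov's inequality, with probability at least $1-\delta$, all these processes remain above $-D/2$ forever. On this event the actual run equals the free run, and $\nabla F(x_k)=G_P$ for all $k$.

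We now assume that no law is bad and derive (i).

**Mean-zero laws have zero mean update.** Suppose $G_P=0$ but $v(P)\ne0$. Put $g=-v(P)/(2\|v(P)\|)$ and

$$
P_t=(1-t)P+t\,\delta_{g\mathbf 1^\top}.
$$

Every column of its mean equals $tg$. Since $v(P_t)$ is polynomial in $t$, we have $\langle g,v(P_t)\rangle<0$ for small $t>0$. Such a law is bad, which is a contradiction. Therefore $G_P=0$ implies $v(P)=0$.

**The mean rule is linear.** On finitely supported signed measures on $\mathcal G$, define the symmetric multilinear map

$$
\mathcal T(\mu_1,\dots,\mu_B)=\int\bar A\Big(\frac{G_1+\dots+G_B}{B}\Big)\,d\mu_1(G_1)\cdots d\mu_B(G_B).
$$

Call $\mu$ *null* if $\int G\,d\mu=0$. We have shown that $\mathcal T(\mu,\dots,\mu)=0$ for nonnegative null measures.

For a signed null measure $\mu$, let $\nu$ be the sum of $|\mu|$ and its reflection through zero. Then $\nu+t\mu$ is nonnegative and null for $|t|\le1$. Hence $\mathcal T(\nu+t\mu,\dots,\nu+t\mu)$ is the zero polynomial in $t$. Its coefficient of $t^B$ gives $\mathcal T(\mu,\dots,\mu)=0$. By polarization, $\mathcal T$ vanishes on every tuple of null measures.

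The point mass $\delta_0$ is null. Taking $\mu_2=\dots=\mu_B=\delta_0$ shows that $\int\bar A(G/B)\,d\mu=0$ for every null $\mu$. This linear function of $\mu$ therefore factors through $\int G\,d\mu$. Consequently, $\bar A$ agrees with a linear map $\mathcal L$ on $\mathcal G/B$.

To extend this identity, let $e=\bar A-\mathcal L$. For $G\in\mathcal G$, the measure $\mu=\delta_G-2\delta_{G/2}$ is null. The identity $\mathcal T(\mu,\dots,\mu)=0$ also holds with $\mathcal L$ in place of $\bar A$. Subtracting gives

$$
\sum_{j=0}^B\binom Bj(-2)^j\,e\Big(\big(1-\tfrac j{2B}\big)G\Big)=0.
$$

Thus $e(G)$ is a linear combination of values $e(aG)$ with $0<a\le1-1/(2B)$. After finitely many repetitions, all arguments lie in $\mathcal G/B$, where $e=0$. Hence $\bar A=\mathcal L$ on $\mathcal G$.

**The linear rule is a scalarization.** Every $G\in\ker\mathcal L$ satisfies $d(G)=0$. Otherwise a point mass at a small multiple of $G$ would be bad.

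For $u\ne0$, the subspace $\{G^\top u:G\in\ker\mathcal L\}$ therefore contains no strictly positive vector. Separating it from the open positive orthant gives a vector $w_u\in\Delta^M$ orthogonal to it. Equivalently,

$$
uw_u^\top\in(\ker\mathcal L)^\perp.
$$

This orthogonal complement has dimension at most $p$. The matrices $e_iw_{e_i}^\top$, for $i\le p$, are linearly independent and so form a basis of it.

Expand $uw_u^\top$ in this basis for $u=\sum_ie_i$. Comparing rows, whose entries sum to $1$, shows that all $w_{e_i}$ equal one vector $w$. Therefore $\ker\mathcal L=\{G:Gw=0\}$, and $\mathcal LG=SGw$ for some matrix $S$.

For small $g\ne0$, the law $\delta_{g\mathbf 1^\top}$ is not bad. Hence $\langle g,Sg\rangle>0$, which gives $S+S^\top\succ0$.

**Convergence in case (i).** Let $f_w=\sum_mw_mf_m$. Smoothness and boundedness of $A$ give constants $a_1,a_2>0$ such that

$$
\mathbb E[f_w(x_{k+1})\mid x_k]\le f_w(x_k)-a_1\alpha_k\|\nabla f_w(x_k)\|^2+a_2\alpha_k^2.
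$$

Taking expectations and summing shows that $\sum_k\alpha_k\|\nabla f_w(x_k)\|^2<\infty$ almost surely. Since $\sum\alpha_k=\infty$, the gradient norm has lower limit zero.

This norm changes by $O(\alpha_k)$ at step $k$, and $\alpha_k\to0$. For any $a>0$, every sufficiently late passage from below $a$ to above $2a$ therefore contributes a fixed positive amount to the convergent series. There are only finitely many such passages. We conclude that

$$
\|d(x_k)\|\le\|\nabla f_w(x_k)\|\longrightarrow0.
$$

In particular, (i) and (ii) are mutually exclusive. ∎
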